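\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\leak}{\mathrm{leak}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\Batch}{\mathsf{Batch}}
\newcommand{\Expert}{\mathsf{Expert}}

\title{Characterizing the Sample Complexity of Imitation and Model-based Learning of Contextual Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many contexts are needed to learn a near-optimal policy in a finite-state contextual Markov decision process whose model lies in a known, possibly infinite class. Existing bounds give sufficient conditions in terms of the size or dimension of a class of models or policies. We give conditions that are necessary and sufficient. For every class, and for data sources that include expert trajectories, batches of exploratory transitions and online episodes, the minimax sample complexity is polynomially equivalent to a shattering parameter that we call the confusion dimension. The remaining factors are polynomial in the numbers of states and actions, the horizon $L$ and the inverse accuracy. For batch learning with enough transitions per context, we prove upper and lower bounds that are nearly linear in a simpler parameter, which also lower bounds every other source. In particular, every class that can be learned by imitation can be learned from $L-1$ exploratory transitions per context. We show that $L-2$ transitions do not suffice and that the converse is false.
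\end{abstract}

\section{Introduction}

A clinician sees each patient once, knows some of the patient's characteristics, and must choose a course of treatment. Contextual Markov decision processes (CMDPs) describe this situation \citep{hallak}. Each observed context $\theta$ has its own dynamics, and experience with earlier contexts has to be carried over to new ones. That experience may consist of an expert's demonstrations, of exploratory transitions, or of the learner's own attempts.

Nair and Doshi-Velez \citep{nair} asked whether imitation or model-based learning needs less data in this setting. They bounded the cost of direct policy learning (DPL) by the Natarajan dimension of a policy class. They bounded the cost of model-based batch learning by $\log|\cH|$, where $\cH$ is the model class, together with a coverage coefficient. They read the comparison as favouring imitation. Their first open problem asks for a complexity measure for model-based learning that can remain finite when $\cH$ is infinite.

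Covering numbers give one such measure, but they cannot settle the comparison, because most features of a model may be irrelevant to acting well. A comparison requires the actual sample complexity of each class under each kind of data. In this work we determine it, up to polynomial factors, for finite state and action spaces. Let $m_W(\eps)$ be the number of contexts needed to reach error $\eps$ from a data source $W$, and let $\kappa=|S|^2|A|+|S|L$. Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that every class satisfies
\[
\frac{\eps}{4}\sqrt{D_{2\eps}}-1\;\le\;m_W(\eps)\;\le\;\tilde O\!\left(\frac{\kappa^2(D_{\eps/2}+1)^4}{\eps^4}\right),
\]
where $D_\eps$ is the \emph{confusion dimension} of the class under $W$. The theorem says that there is only one way for learning to be hard. The class must be rich enough to make many contexts behave like hidden-parameter MDPs, and those MDPs must produce similar data while admitting no common good policy. For deterministic dynamics we obtain an exact combinatorial criterion for learnability (Theorem \ref{thm:finite}).

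We then return to the comparison. A simpler parameter, the \emph{conflict dimension} $d_\eps$, lower bounds the cost of learning from every source. With enough transitions per context, batch learning needs only $\tilde O(\kappa^3d_{\eps/5}/\eps^4)$ contexts. Thus imitation can have a superpolynomial advantage only when few transitions are observed in each context. We show that it can have such an advantage in that case.

\section{Related Work}

Guarantees for CMDPs with general model classes depend on the complexity of the whole class. Levy and Mansour \citep{levy22} use its pseudo-dimension or fat-shattering dimension. The regret bounds of Qian et al.\ \citep{qian} and Levy et al.\ \citep{levy26} use its log-cardinality, as do the batch bounds of Chen and Jiang \citep{chenjiang} and the witness-rank bounds of Sun et al.\ \citep{sun}. The corresponding lower bounds concern particular hard classes. Our work differs in that both bounds hold for each class.

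For imitation, sharp rates are known when the expert belongs to a given policy class \citep{fbm,li}. Joshi et al.\ \citep{joshi} allow arbitrary demonstrators and assume a finite class of rewards, or of deterministic models. We allow infinite classes of stochastic models.

The closest general theory is that of the decision-estimation coefficient \citep{dec,fgh}, whose upper and lower bounds differ by an estimation term such as $\log|\cH|$. Chen et al.\ \citep{chen24} close this gap up to a polynomial for convex classes, using a fractional covering number. Classes of CMDPs are generally not convex, and passing to the convex hull can make a learnable class unlearnable. Two of the three conditions in our dimension resemble that coefficient. The third admits only those mixtures that the class can reproduce across contexts, and this is what removes the estimation term. Hiding information by such mixing is familiar from lower bounds for offline learning \citep{fksx}. Our upper bound shows that constructions of this kind account for all hardness in our setting.

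Our tools have several origins. The main upper bound combines the Bayesian, information-theoretic approach to minimax problems \citep{russo,lattimore} with the pinning argument of Montanari \citep{montanari} and Raghavendra and Tan \citep{rt}. The conflict dimension is a relative of the dimensions used in list learning \citep{cp}. Its covering lemma adapts the disambiguation argument of Alon et al.\ \citep{ahhm} and the counting of shattered sets with witnesses in \citep{abch}. Evaluating many policies on the same transitions goes back to Kearns et al.\ \citep{kmn}.

\section{Notation and Background}

\paragraph{CMDPs}
The state and action spaces $S,A$ are finite and the horizon is $L\ge2$. As in \citep{nair}, the reward $R:S\times A\to[0,1]$ and the initial distribution are known. Let $\Pi$ be the set of deterministic time-dependent policies, so that $\log|\Pi|=|S|L\log|A|$. For a kernel $T:S\times A\to\Delta(S)$, define the normalized value and the regret
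\[
v(T,\pi)=\frac1L\,\E\sum_{l=0}^{L-1}R(s_l,a_l),\qquad \ell(T,\pi)=\max_{\pi'}v(T,\pi')-v(T,\pi)\in[0,1].
\]
A \emph{label} $y=(T,\pi^E)$ consists of a kernel and an expert policy in $\Pi$, and we write $\ell(y,\pi)=\ell(T,\pi)$. The context space $\Theta$ is countable, and no bound depends on its size.

A \emph{class} $\cH$ is any nonempty set of maps from contexts to labels. When we specify only the kernels, we include every choice of an expert that is optimal in each context. Other choices of $\cH$ describe suboptimal experts or experts from a given policy class.

\paragraph{Setting}
A \emph{data source} $W$ has a finite set of experiments, a finite set $O$ of observations, and a known law $W(y,e)\in\Delta(O)$ for each label $y$ and experiment $e$. We assume that, for some $k$, any two labels with the same expert satisfy
\[
\TV\big(W(y,e),W(y',e)\big)\le k\max_{s,a}\TV\big(T(\cdot|s,a),T'(\cdot|s,a)\big).
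\]
Nature fixes $h\in\cH$ and a distribution $P$ on $\Theta$, both unknown. In each of $m$ rounds the learner sees an independent $\theta\sim P$, chooses $e$, and observes $o\sim W(h(\theta),e)$. A source with one experiment is \emph{passive}. Our main examples are the following.
\begin{itemize}
\item $\Expert$: the observation is one trajectory of $\pi^E$ under $T$.
\item $\Batch_k$: the observation is $k$ independent triples $(s,a,s')$, with $(s,a)\sim\mu$ and $s'\sim T(\cdot|s,a)$. Here $\mu$ is known and has minimum mass $\mu_{\min}>0$. The process of \citep{nair} has $k=L$.
\item $\mathsf{Online}$: the experiment is a deterministic history-dependent policy, and the observation is its trajectory.
\end{itemize}
We extend $\ell$ and $W$ linearly to distributions over labels and policies. A distribution over labels is a hidden-parameter MDP in the sense of \citep{hip}.

Two labels are \emph{$\zeta$-close} if their regrets differ by at most $\zeta$ for every policy, and their observation laws differ by at most $\zeta$ in total variation for every experiment. Every row of a kernel is within total variation $\eta$ of a row whose entries are multiples of $1/\lceil|S|/\eta\rceil$. This rounding changes regrets by at most $2L\eta$. Hence every label is $\zeta$-close to a member of a finite set of log-cardinality at most
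\[
K(\zeta)=|S|^2|A|\log\big(2+|S|(k+2L)/\zeta\big)+\log|\Pi|=\tilde O(\kappa).
\]
Logarithms are natural, and $\tilde O$ hides polylogarithmic factors in all parameters of a bound and in $k$.

\paragraph{Goal}
The learner, which may be randomized, returns $\hat\pi:\Theta\to\Pi$. Its error is $\E_{\theta\sim P}\,\ell(h(\theta),\hat\pi(\theta))$.

\begin{definition}
The sample complexity $m_W(\eps)$ of $\cH$ is the least $m$ for which some learner has expected error at most $\eps$ for all $h\in\cH$ and all $P$. The class is learnable from $W$ if $m_W(\eps)<\infty$ for every $\eps>0$.
\end{definition}

By a Chernoff bound, the uniform mixture of the outputs of $\lceil3\log(1/\delta)/\eps\rceil$ independent runs has error at most $2\eps$ with probability $1-\delta$. Our upper bounds therefore also give PAC bounds.

\section{Sample Complexity Bounds for an Arbitrary Data Source}

A \emph{configuration} of size $n$ consists of contexts $\theta_1,\dots,\theta_n$, possibly repeated, and a random vector $\rho=(\rho_1,\dots,\rho_n)$ of distributions on a finite set of labels. One may think of $\rho$ as a secret that assigns a hidden-parameter MDP to each context. Let $\bar\rho_i=\E\rho_i$. Given $\rho$, draw $y_i\sim\rho_i$ independently, and define
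\begin{align*}
\miss&=\Pr\big[\text{no $h\in\cH$ has $h(\theta_i)$ $\tfrac1n$-close to $y_i$ for all $i$}\big],\\
\leak&=\frac1n\sum_{i=1}^n\max_e\,\E\,\TV\big(W(\rho_i,e),W(\bar\rho_i,e)\big),\\
\risk&=\frac1n\sum_{i=1}^n\min_{\pi\in\Pi}\ell(\bar\rho_i,\pi).
\end{align*}

\begin{definition}[Confusion Dimension]
An $\eps$-witness is a configuration with
\[
\miss\le\eps/4,\qquad \leak\le1/\sqrt n,\qquad \risk\ge\eps .
\]
The confusion dimension $D_\eps=D_\eps(\cH,W)$ is the supremum of the sizes of $\eps$-witnesses, or $0$ if there are none.
\end{definition}

The first condition is a form of shattering: the class realizes independently chosen labels. It is the only condition that involves $\cH$. The other two concern one context at a time. They say that one observation reveals little about the secret, and that no policy is good when the label is unknown.

\subsection{Sample Complexity Upper Bound}

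\begin{theorem}\label{thm:upper}
For every class, every data source and every $\eps\in(0,1)$,
\[
m_W(\eps)=\tilde O\!\left(\frac{\kappa^2(D_{\eps/2}+1)^4}{\eps^4}\right).
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. If learning is hard, the minimax theorem supplies a hard prior, which can have arbitrarily large entropy and arbitrary correlations between contexts. We introduce a \emph{ghost sample} of labelled contexts that the learner never sees, and let the learner choose the experiments that are most informative about it. Conditioning on the ghost sample makes the labels of new contexts nearly independent, which gives shattering. The ghost labels have bounded entropy, so the experiments eventually reveal little, which gives a small leak. If the learner still has large error at that point, its posterior is a witness.

\subsection{Sample Complexity Lower Bound}

\begin{theorem}\label{thm:lower}
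For every class and data source, $m_W(\eps)\ge\frac\eps4\sqrt{D_{2\eps}}-1$. This holds even if $P$ is known.
\end{theorem}

\begin{proof}
For later use, fix $\Lambda\ge1$ and take a $2\eps$-witness of size $n$ in a relaxed sense, with closeness $\Lambda/n$ in the definition of $\miss$ and with $\leak\le\Lambda/\sqrt n$. We show that
\begin{equation}\label{eq:relaxed}
m_W(\eps)+1\ge\frac{\eps\sqrt n}{4\Lambda}.
\end{equation}
Let $P$ be the law of $\theta_I$ for a uniform index $I$. Fix a learner that uses $m$ contexts and has expected error at most $\eps$. Let $I_1,\dots,I_m$ be the training indices and $I_0$ the test index. We modify its environment three times.

First, draw $\rho$ and $y_1,\dots,y_n$. Generate observations from $W(y_{I_t},e_t)$ and measure regret under $y_{I_0}$. With probability at least $1-\eps/2$, some $h\in\cH$ is close to these labels. Coupling with the run on $h$ bounds the expected regret by $3\eps/2+\Lambda(m+1)/n$.

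Second, use a fresh label from $\rho_{I_t}$ for each $t=0,\dots,m$. This matters only if two indices coincide, which has probability at most $m(m+1)/(2n)$.

Third, generate the observations from $W(\bar\rho_{I_t},e_t)$. Couple this process with the previous one until their observations first differ. In the new process $(I_t,e_t)$ is independent of $\rho$. The first difference therefore occurs in round $t$ with probability at most $\leak$, and the expected regret changes by at most $\Lambda m/\sqrt n$.

In the final process $\hat\pi$ is independent of the test index and its label, so the expected regret is at least $\risk\ge2\eps$. Let $x=(m+1)/\sqrt n$. If $x>1$, then \eqref{eq:relaxed} is immediate. Otherwise the three steps give $2\eps\le3\eps/2+\Lambda(x^2+x)\le3\eps/2+2\Lambda x$, which is \eqref{eq:relaxed}.
\end{proof}

\subsection{Consequences of the Characterization}

The two theorems show that $\cH$ is learnable from $W$ exactly when $D_\eps<\infty$ for every $\eps>0$. With finitely many labels, for example when transitions are deterministic, all tolerances can be removed.

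\begin{theorem}\label{thm:finite}
Suppose that all members of $\cH$ take values in one finite set. Then $\cH$ is not learnable from $W$ if and only if there are finitely many nonempty sets of labels $Y_1,\dots,Y_r$ with the following properties.
\begin{enumerate}
\item For every $n$ there is a sequence of $n$ contexts on which $\cH$ realizes every pattern in $Y_1^n\cup\dots\cup Y_r^n$.
\item There are distributions $\rho^j$ with support exactly $Y_j$ such that $W(\rho^1,e)=\dots=W(\rho^r,e)$ for every $e$.
\item No policy is optimal for all labels in $Y_1\cup\dots\cup Y_r$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:finite}. With $r=1$ and two labels, the first property is infinite VC dimension. The examples of Section \ref{sec:model} need $r=2$.

The characterization also lets us compare two sources on all classes by examining a single context.

\begin{corollary}\label{cor:compare}
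Let $W'$ be passive and $\Lambda\ge1$. Suppose that
\[
\TV\big(W(\sigma,e),W(\sigma',e)\big)\le\Lambda\,\TV\big(W'(\sigma),W'(\sigma')\big)
\]
for all $e$ and all finitely supported distributions $\sigma,\sigma'$ on labels. Then every class satisfies
\[
m_{W'}(4\eps)=\tilde O\big(\kappa^2\Lambda^8(m_W(\eps)+1)^8/\eps^{12}\big).
\]
\end{corollary}

\begin{proof}
A $2\eps$-witness for $W'$ is a relaxed witness for $W$. By \eqref{eq:relaxed}, $D_{2\eps}(\cH,W')\le16\Lambda^2(m_W(\eps)+1)^2/\eps^2$. Apply Theorem \ref{thm:upper}.
\end{proof}

The corollary does not require that $W'$ can simulate $W$. For example, suppose that each demonstration is replaced, with probability $0.99$ and without notice, by a draw from a fixed known distribution. The hypothesis holds with $\Lambda=100$, so every class that could be learned by imitation remains learnable with polynomial overhead.

\section{The Model-based Approach and Imitation}\label{sec:model}

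We now compare $\Batch_k$ with $\Expert$. We first show that either can fail where the other succeeds, taking $\Theta$ to be infinite.

\subsection{Impossibility of Learning from an Optimal Expert}

The impossibility result of \citep{nair} uses a suboptimal expert. For infinite classes, even an optimal expert can be uninformative to every learner.

\begin{theorem}\label{thm:expertfails}
There is a class with three states, two actions and $L=2$ that is learnable from $\Batch_1$ and has $m_{\Expert}(1/16)=\infty$.
\end{theorem}

\begin{proof}
From the initial state, which has reward $0$, each action in $\{0,1\}$ leads deterministically to an absorbing state of reward $1$ or of reward $0$. In the first case we say that the action wins. Let $\cH$ contain all models in which some one action wins in every context.

A batch learner plays an action that it has never seen lose. If an action loses on a fraction $x$ of contexts, this goes unnoticed with probability at most $(1-\mu_{\min}x)^m$. The expected error is thus at most $1/(\mu_{\min}m)$.

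For $\Expert$, take $n$ distinct contexts and one uniform bit $z$. Let each $\rho_i$ be uniform on two labels. In the first, only $z$ wins and the expert plays $z$. In the second, both actions win and the expert plays $1-z$. The expert's other actions are $0$. All resulting patterns lie in $\cH$. For either $z$, the trajectory shows a uniform action followed by a win, so $\leak=0$. Under $\bar\rho_i$ each action loses with probability $1/4$, so $\risk=1/8$. Hence $D_{1/8}=\infty$, and Theorem \ref{thm:lower} applies.
\end{proof}

\subsection{Hardness of Model-based Learning with Few Transitions per Context}

\begin{theorem}\label{thm:parity}
For each $L\ge3$ there is a class with $2L-1$ states and two actions that is learned exactly from one expert trajectory. For every $\mu$, its sample complexity $m_{\Batch_k}(1/(4L))$ is infinite when $k\le L-2$, and is at least $e^{L-O(\log L)}-1$ when $k=L$.
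\end{theorem}

\begin{proof}
The states are an initial state and the pairs $(l,b)$ with $1\le l\le L-1$ and $b\in\{0,1\}$. A string $x\in\{0,1\}^{L-1}$ defines a kernel as follows. The first action $a$ leads to $(1,a\oplus x_1)$. For $l\le L-2$, both actions lead from $(l,b)$ to $(l+1,b\oplus x_{l+1})$. The last two states are absorbing, and only $(L-1,0)$ has a reward, equal to $1$. A policy is optimal exactly when its first action is the parity of $x$.

Let $\cH$ contain all models in which this parity is the same in every context. The expert's first action reveals it.

Take $n$ distinct contexts and a uniform bit $z$, and let each $\rho_i$ be uniform on the strings of parity $z$. Then $\miss=0$ and $\risk=1/(2L)$. A transition reveals at most one coordinate of $x$, and any $L-2$ coordinates are independent of $z$. So $\leak$ is at most the probability $q$ that all coordinates are revealed.

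If $k\le L-2$, then $q=0$ and every $n$ gives a witness. If $k=L$, let $\mu_j$ be the probability that one transition reveals $x_j$. A union bound and the AM--GM inequality give
\[
q\le L!\prod_j\mu_j\le \frac{L!}{(L-1)^{L-1}}=e^{-L+O(\log L)},
\]
and $n=\lfloor q^{-2}\rfloor$ gives a witness. Apply Theorem \ref{thm:lower}.
\end{proof}

For uniform $\mu$ the concentratability coefficient in this example is below $4L$. The difficulty comes from seeing too little of each individual context.

\subsection{Model-based Learning Sample Complexity Bounds}

Once $k\ge L-1$, learnability is governed by a parameter that does not mention the source.

\begin{definition}[Conflict Dimension]
Distinct contexts $\theta_1,\dots,\theta_n$ are $\eps$-shattered by $\cH$ if there are finitely supported distributions $\nu_1,\dots,\nu_n$ on functions $g:\Pi\to[0,1]$ such that:
\begin{enumerate}
\item $\E_{g\sim\nu_i}\,g(\pi)\ge\eps$ for every $i$ and $\pi$;
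\item for every choice of $g_i\in\operatorname{supp}\nu_i$, some $h\in\cH$ has $\ell(h(\theta_i),\pi)\ge g_i(\pi)$ for all $i$ and $\pi$.
\end{enumerate}
The conflict dimension $d_\eps$ is the supremum of such $n$.
\end{definition}

Each $g$ marks some policies as bad. The class can choose these markings freely across contexts, and no policy avoids them on average.

\begin{theorem}[Lower Bound for Every Source]\label{thm:bits}
Every class and data source satisfy $m_W(\eps)\log|O|\ge\eps\,d_{2\eps}/4$.
\end{theorem}

\begin{proof}
Let $P$ be uniform on $n$ contexts that are $2\eps$-shattered. Draw $g_i\sim\nu_i$ independently and choose a corresponding $h$. The output $\hat\pi$ is determined by a message with $M=|O|^m$ possible values, namely the observations, together with contexts and random bits that are independent of the $g_i$. Since the $g_i$ are independent,
\[
\sum_iI(g_i;\hat\pi(\theta_i))\le\log M .
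\]
We have $e^{-u}\le1-(1-e^{-1})u$ on $[0,1]$. The Donsker--Varadhan inequality, applied to the joint law of $(g_i,\hat\pi(\theta_i))$ and the product of its marginals, therefore gives
\[
\E\,g_i(\hat\pi(\theta_i))\ge2\eps(1-e^{-1})-I(g_i;\hat\pi(\theta_i)).
\]
Averaging over $i$, the expected error is at least $5\eps/4-(\log M)/n$. Hence error $\eps$ requires $\log M\ge\eps n/4$.
\end{proof}

This proof applies to any message. Taking the message to be $h$ gives $d_\eps=O(\log|\cH|/\eps)$. Suppose instead that a policy class of Natarajan dimension $d_N$ contains an optimal policy for every $h$. Natarajan's lemma allows $M\le(n|S|L|A|^2)^{d_N}$, so $d_\eps=\tilde O(d_N/\eps)$. Thus $d_\eps$ is controlled by each of the two measures in \citep{nair}.

It can also be finite when both are infinite. Alon et al.\ \citep{ahhm} construct a class of partial functions $\mathbb N\to\{0,1,\star\}$ of VC dimension $1$ such that every class of total functions extending its members has infinite VC dimension. In the three-state MDP of Theorem \ref{thm:expertfails}, let $0$ or $1$ name the only winning action, and let $\star$ mean that both win. An $\eps$-shattered set is then shattered in the VC sense, so $d_\eps\le1$. Yet no policy class of finite Natarajan dimension contains an optimal policy for every model.

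\begin{theorem}[Upper Bounds]\label{thm:linear}
Let $p_k=\Pr[\mathrm{Bin}(k,\mu_{\min})\ge L-1]$. For every class and every $k\ge L-1$,
\[
m_{\Batch_k}(\eps)=\tilde O\!\left(\frac{\kappa^3\,d_{\eps/5}}{p_k^2\,\eps^4}\right).
\]
Suppose also that, in every context, state and time step, the expert's action is optimal and every other action has normalized optimal $Q$-value smaller by at least $\gamma>0$. Then
\[
m_{\Expert}(\eps)=\tilde O\!\left(\frac{\kappa^3\,d_{\gamma\eps/8}}{\gamma^2\eps^4}\right).
\]
\end{theorem}

The proof is in Appendix \ref{app:linear}. A binomial median is at least the floor of the mean, so $p_k\ge1/2$ when $k\ge L/\mu_{\min}$. Combining Theorems \ref{thm:bits} and \ref{thm:linear} gives the following.

\begin{corollary}\label{cor:main}
For every class, these are equivalent: $d_\eps<\infty$ for all $\eps>0$; the class is learnable from some data source; the class is learnable from $\Batch_{L-1}$. Moreover, for $k\ge L/\mu_{\min}$,
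\[
m_{\Batch_k}(10\eps)=\tilde O\big(\kappa^3L\,m_{\Expert}(\eps)/\eps^5\big).
\]
\end{corollary}

A comparison of this last kind can also be obtained by enumerating all possible observations, following Hopkins et al.\ \citep{hopkins}. Theorems \ref{thm:bits} and \ref{thm:linear} additionally identify the complexity itself.

\section{Discussion}

We have characterized the sample complexity of every class of finite-state CMDPs, up to a polynomial and a constant factor in the accuracy. This answers the first open problem of \citep{nair} for finite state spaces, with a measure that is necessary as well as sufficient.

The comparison with imitation depends on the number $k$ of transitions per context. For $k<L-1$, the two sources are incomparable. For $k\ge L-1$, batch learning succeeds whenever any source does, although at $k=L$ it can be exponentially slower than imitation. For $k\ge L/\mu_{\min}$ it is never more than polynomially slower. In this last regime, a constant action gap makes the two polynomially equivalent.

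Several limitations remain. Our learners are not computationally efficient, and they do not simply fit one model and plan in it. We have not optimized the exponents, and we do not know the best relation between $m_W$ and $D_\eps$. The proofs use finite state spaces and countably many contexts. Finally, hidden-parameter MDPs appear here as the obstruction to learning with observed contexts, but we do not characterize learning when the contexts themselves are hidden.

\section{Broader Impact}

These results bear on the design of data collection for personalized treatment. Theorem \ref{thm:parity} shows that more patients cannot always make up for too few measurements per patient. Theorem \ref{thm:expertfails} shows that records of correct decisions need not reveal how to make them. All guarantees assume Markov dynamics, a correctly specified class and a fixed population. They concern average outcomes and do not establish safety for any individual.

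\appendix
\section{Proofs}

\subsection{Upper Bound for an Arbitrary Data Source}\label{app:upper}

Define $\miss_0$ like $\miss$, but requiring $h(\theta_i)=y_i$ exactly. We write $\Ent$ for Shannon entropy and $I$ for mutual information.

\begin{lemma}\label{lem:round}
Let all members of $\cH$ take values in a finite set $Y_0$ with $\log|Y_0|\le K$. Let $n,J,N$ be positive integers with $m_W(\eps)>nN$. Then there is a random configuration of size $n$ on $Y_0$ with
\[
\E\,\risk>\eps,\qquad \E\,\miss_0\le\frac{nK}{J},\qquad \E\,\leak\le\sqrt{\frac{nJK}{N}} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a hard prior.}
A deterministic learner for $nN$ rounds chooses an experiment for each partial history, and a policy for each full history and test context. Such learners form a countable product of finite sets, which is compact and metrizable. For fixed $(P,h)$, the expected error is continuous on this space by dominated convergence. Randomized learners therefore form a weakly compact convex set on which the expected error is continuous and affine.

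We use the following form of the minimax theorem \citep{fan}: $\min_x\sup_yf=\sup_y\min_xf$ whenever $x$ ranges over a compact convex set, $y$ ranges over a convex set, and $f$ is continuous in $x$ and affine in each variable. It gives a finitely supported prior on pairs $(P,h)$ under which every learner with $nN$ contexts has expected error greater than $\eps$. All probabilities below include the draw from this prior.

\emph{Step 2: a learner.}
A \emph{block} is a list of $n$ independent contexts from $P$. Given $(P,h)$, draw independently:
\begin{itemize}
\item training blocks $B_1,B_2,\dots$;
\item ghost blocks $X=(X_1,\dots,X_J)$;
\item a test block $B=(\theta_1,\dots,\theta_n)$, with labels $y_i=h(\theta_i)$.
\end{itemize}
Put $Z_j=(X_j,h(X_j))$ and $Z=(Z_1,\dots,Z_J)$.

In block $t$ the learner keeps only the observation $o_t$ from the last context. Its history is $F_t=(B_1,o_1,\dots,B_t,o_t)$. It chooses the experiment that maximizes the mutual information between $o_t$ and $Z$ under their conditional law given the realized $(F_{t-1},B_t)$, breaking ties by a fixed rule. This uses the conditional law of $Z$ and never its value. Consequently, \emph{given $(P,h)$, the training process, $Z$ and $B$ are independent.} For the analysis we continue the process for all $t$.

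The learner draws $\tau$ uniformly from $\{0,\dots,N-1\}$. For a test context $\theta$, it appends $\theta$ to the first $n-1$ contexts of $B_{\tau+1}$. It returns a policy minimizing the posterior regret at $\theta$ given $F_\tau$ and this block. It uses at most $nN$ contexts, so
\begin{equation}\label{eq:bayes}
\E\min_\pi\E[\ell(y_n,\pi)\mid\tau,F_\tau,B]>\eps .
\end{equation}

\emph{Step 3: the configuration.}
Draw $j$ uniformly and independently from $\{0,\dots,J-1\}$. Each realization of $(\tau,j,F_\tau,B)$ defines a configuration on the contexts of $B$. Draw $Z_{\le j}$ from its conditional law, and let $\rho_i$ be the law of $y_i$ given $(F_\tau,B,Z_{\le j})$. Then $\bar\rho_i$ is the law of $y_i$ given $(F_\tau,B)$. The coordinates of the test block are exchangeable, so \eqref{eq:bayes} gives $\E\,\risk>\eps$.

\emph{Step 4: shattering.}
Fix $\tau=t$ and $j$. Let $V\subseteq Y_0^n$ be the set of patterns of $\cH$ on $B$. The law $Q$ of $(y_1,\dots,y_n)$ given $(F_t,B,Z_{\le j})$ is supported on $V$. With $Q'=\bigotimes_i\rho_i$, data processing gives
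\[
1-Q'(V)\le-\log Q'(V)\le\mathrm{KL}(Q\,\|\,Q').
\]
The expectation of the right side is
\[
\sum_{i=1}^n\Big(\Ent(y_i\mid F_t,B,Z_{\le j})-\Ent(y_i\mid F_t,B,Z_{\le j},y_{<i})\Big).
\]
Let $a_j=\Ent(y_1\mid F_t,\theta_1,Z_{\le j})\in[0,K]$. The first entropy in each summand is at most $a_j$. The second is at least the entropy of $y_i$ given $F_t,\theta_i,Z_{\le j}$ and all $n-1$ other labelled test contexts. Those contexts have the same joint law with $(F_t,\theta_i,y_i,Z_{\le j})$ as $n-1$ entries of $Z_{j+1}$. The second entropy is therefore at least $a_{j+1}$.

The sum is thus at most $n(a_j-a_{j+1})$. Averaging over $j$ gives $\E\,\miss_0\le nK/J$.

\emph{Step 5: the leak.}
Let $\iota_t(e)$ be the mutual information between $Z$ and an observation from $W(y_n,e)$, under the conditional law given the realized $(F_t,B)$. Since $Z_{\le j}$ is a function of $Z$, Pinsker's and Jensen's inequalities give, in each configuration,
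\[
\E\,\TV\big(W(\rho_n,e),W(\bar\rho_n,e)\big)\le\sqrt{\iota_\tau(e)/2}.
\]
Let $u_t=\E\max_e\iota_t(e)$. Exchangeability and Jensen's inequality now yield
\begin{equation}\label{eq:leak}
\E\,\leak\le\Big(\frac1{2N}\sum_{t=0}^{N-1}u_t\Big)^{1/2}.
\end{equation}
Replacing $B$ by $B_{t+1}$ preserves the joint law with $(h,F_t,Z)$. By the choice of experiment and the chain rule,
\[
u_t=I(o_{t+1};Z\mid F_t,B_{t+1})
=I(o_{t+1};X\mid F_t,B_{t+1})+I(o_{t+1};h(X)\mid X,F_t,B_{t+1}).
\]
The second term is at most $\Ent(h(X)\mid X,F_t)-\Ent(h(X)\mid X,F_{t+1})$. These differences sum to at most $nJK$.

The first term can be positive, because contexts carry information about $P$ and hence about $h$. Let $b_t=\Ent(y_n\mid F_t,B)\in[0,K]$. By data processing, this term is at most
\[
I(y_n;X\mid F_t,B)=b_t-\Ent(y_n\mid F_t,B,X).
\]
The blocks $B_{t+1},\dots,B_{t+J}$ have the same joint law with $(F_t,B,y_n)$ as $X$, and they are part of $F_{t+J}$. Hence $\Ent(y_n\mid F_t,B,X)\ge b_{t+J}$. The first terms therefore sum to at most $\sum_{t<N}(b_t-b_{t+J})\le JK$.

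Altogether $\sum_{t<N}u_t\le2nJK$, and \eqref{eq:leak} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Assume that $D_{\eps/2}$ is finite, and let $n=D_{\eps/2}+1$. For an integer $m$, put
\[
\zeta=\frac{\eps}{4(m+1)},\qquad K=K(\zeta),\qquad J=\left\lceil\frac{64nK}{\eps^2}\right\rceil,\qquad N=\left\lceil\frac{64n^2JK}{\eps^2}\right\rceil .
\]
Since $K$ grows logarithmically in $m$, some $m=\tilde O(\kappa^2n^4/\eps^4)$ satisfies $m\ge nN$. Fix this $m$, and note that $\zeta\le1/n$.

Round every label to a $\zeta$-close member of a set of log-cardinality at most $K$. Call the rounded class $\cH'$. We claim that $\cH'$ can be learned to error $3\eps/4$ from $nN$ contexts.

If not, apply Lemma \ref{lem:round} to $\cH'$ at accuracy $3\eps/4$. In every resulting configuration, $\miss$ for $\cH$ is at most $\miss_0$ for $\cH'$. None of them is an $\eps/2$-witness for $\cH$, because $n>D_{\eps/2}$. So each has $\risk<\eps/2$, or $\miss_0>\eps/8$, or $\leak>1/\sqrt n$. As $\risk\le1$, in all cases
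\[
\risk\le\frac\eps2+\frac8\eps\,\miss_0+\sqrt n\,\leak .
\]
Taking expectations gives $3\eps/4<\eps/2+\eps/8+\eps/8$, a contradiction.

Finally, run the learner for $\cH'$ on data from $h\in\cH$. Coupling with its run on the rounded version of $h$ shows that its expected error increases by at most $(m+1)\zeta=\eps/4$.
\end{proof}

\subsection{Classes with Finitely Many Labels}\label{app:finite}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Suppose that the sets exist. On the contexts given by the first property, let $\rho_1=\dots=\rho_n=\rho^z$ for one uniform $z\in\{1,\dots,r\}$. Then $\miss=\leak=0$, and $\risk$ is a positive constant independent of $n$. By Theorem \ref{thm:lower}, the class is not learnable.

Conversely, suppose that $m_W(\eps)=\infty$. Let $Y_0$ be the finite set of labels. Fix $n$ and $0<\eta<\eps$. Apply Lemma \ref{lem:round} with $J$, and then $N$, so large that $\E(\miss_0+\leak)\le\eta^2$. Some realization satisfies
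\[
\risk-(\miss_0+\leak)/\eta>\eps-\eta .
\]
It has $\risk>\eps-\eta$ and $\miss_0+\leak<\eta$.

Let $\eta\to0$. Along a subsequence, the set $V\subseteq Y_0^n$ of patterns of $\cH$ on the chosen contexts is constant, and the law of $\rho$ converges weakly on the compact set $\Delta(Y_0)^n$. For fixed $V$, all three quantities are continuous in this law. The limit therefore has $\risk\ge\eps$ and $\miss_0=\leak=0$. Thus, almost surely,
\begin{equation}\label{eq:exact}
\prod_i\operatorname{supp}\rho_i\subseteq V,\qquad W(\rho_i,e)=W(\bar\rho_i,e)\quad\text{for all }i,e.
\end{equation}

At least $\eps n/2$ indices have $\min_\pi\ell(\bar\rho_i,\pi)\ge\eps/2$. For such an index, each $\pi$ has $\ell(\rho_i,\pi)>0$ with probability at least $\eps/2$. Draw $r=\lceil(2/\eps)\log(2|\Pi|)\rceil$ independent copies of $\rho$. By a union bound, with probability at least $1/2$ no policy is optimal on all $r$ supports at that index.

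Hence there are $r$ realizations satisfying \eqref{eq:exact} for which this happens at $\eps n/4$ or more indices. At least $2^{-r|Y_0|}\eps n/4$ of these indices share one tuple of supports $(Y_1,\dots,Y_r)$. This tuple has the second and third properties, and on those indices $\cH$ realizes all patterns from each $Y_j$. There are finitely many tuples and $r$ does not depend on $n$. So one tuple occurs for infinitely many $n$, and it also has the first property.
\end{proof}

\subsection{Upper Bounds in Terms of the Conflict Dimension}\label{app:linear}

We first show that few policy assignments suffice on any finite set of contexts. Put
\[
r=\left\lfloor\frac{4\log|\Pi|}{\eps}\right\rfloor+1,\qquad \beta_\eps(n)=\frac{2r\,d_\eps}{\eps}\big(K(\eps/2)+\log(2n)\big)^2 .
\]

\begin{lemma}\label{lem:cover}
Suppose that $d_\eps<\infty$. For every set $X$ of at most $n$ contexts there is a set $\mathcal C$ of maps $X\to\Delta(\Pi)$ with $\log|\mathcal C|\le\beta_\eps(n)$ and the following property. For each $h\in\cH$, some $c\in\mathcal C$ has $\ell(h(\theta),c(\theta))\le4\eps$ for all $\theta\in X$.
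\end{lemma}

\begin{proof}
Round each label $y$ to an $\eps/2$-close label $y'$ in a set of log-cardinality at most $K(\eps/2)$. Define its \emph{profile} by $g_y=\max\{0,\ell(y',\cdot)-\eps/2\}$. Then
\[
g_y\le\ell(y,\cdot)\le g_y+\eps,\qquad \min_\pi g_y(\pi)=0.
\]
Let $\mathcal G$ be the set of profiles. A \emph{conflict} is an $r$-tuple of profiles, with repetition allowed, whose average is at least $\eps$ at every policy.

If $\Gamma\subseteq\mathcal G$ contains no conflict, then some $\lambda\in\Delta(\Pi)$ has $g(\lambda)\le2\eps$ for all $g\in\Gamma$. Otherwise, von Neumann's minimax theorem gives a distribution on $\Gamma$ whose mean exceeds $2\eps$ at every policy. By Chernoff and union bounds, $r$ draws from it fail to form a conflict with probability at most $|\Pi|e^{-r\eps/4}<1$.

We may assume that $X=\{x_1,\dots,x_n\}$. Let $V_0\subseteq\mathcal G^n$ be the set of profile sequences of $\cH$ on $X$. A \emph{box} is a set of indices with a conflict attached to each. A nonempty $V\subseteq V_0$ \emph{shatters} a box if every choice of one entry from each of its conflicts is realized on those indices by a member of $V$. The empty set shatters nothing.

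A box shattered by $V_0$ has at most $d_\eps$ indices. There are therefore at most $(1+n|\mathcal G|)^{rd_\eps}$ such boxes. Let $\Phi_i(V)$ count the boxes shattered by $V$ whose indices are all at least $i$. The empty box is included, so $\Phi_i(V)\ge1$ for nonempty $V$.

Fix a nonempty $V$ and an index $i$, and write $V^g=\{w\in V:w_i=g\}$. For each box $\sigma$ counted by $\Phi_{i+1}(V)$, let
\[
\Gamma_\sigma=\{g:V^g\text{ shatters }\sigma\}.
\]
If $\Gamma_\sigma$ contains no conflict, choose $\lambda_\sigma$ with $g(\lambda_\sigma)\le2\eps$ on $\Gamma_\sigma$. Otherwise choose $\lambda_\sigma$ arbitrarily. Let $\lambda(V,i)$ be the average of the $\lambda_\sigma$.

Let $b$ be the fraction of these boxes for which $\Gamma_\sigma$ contains a conflict. Attaching that conflict at index $i$ extends $\sigma$ to another box shattered by $V$, and distinct boxes have distinct extensions. Hence $\Phi_i(V)\ge(1+b)\Phi_{i+1}(V)$.

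For a profile $g$, let $a$ be the fraction of these boxes with $g\notin\Gamma_\sigma$. Then
\[
\Phi_{i+1}(V^g)=(1-a)\Phi_{i+1}(V),\qquad g(\lambda(V,i))\le2\eps+a+b.
\]
Consequently, if $g(\lambda(V,i))>3\eps$, then
\begin{equation}\label{eq:drop}
\frac{\Phi_{i+1}(V^g)}{\Phi_i(V)}\le\frac{1-a}{1+b}=1-\frac{a+b}{1+b}\le1-\frac\eps2 .
\end{equation}

Now let $w$ be the profile sequence of $h$. Start with $V=V_0$ and process $i=1,\dots,n$. If $w_i(\lambda(V,i))\le3\eps$, set $c(x_i)=\lambda(V,i)$. Otherwise, record $(i,w_i)$, let $c(x_i)$ be a fixed minimizer of $w_i$, and replace $V$ by $V^{w_i}$. In both cases $\ell(h(x_i),c(x_i))\le4\eps$.

The set $V$ always contains $w$, and $\Phi_i(V)$ never increases during this process. By \eqref{eq:drop}, there are at most $M=(2/\eps)\,rd_\eps\log(1+n|\mathcal G|)$ records. The records determine $c$. The number of resulting maps is thus at most $(1+n|\mathcal G|)^M\le e^{\beta_\eps(n)}$.
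\end{proof}

Next we select among these assignments using observations.

\begin{lemma}\label{lem:select}
Let $W$ be passive and $f:O\times\Pi\to[0,1]$. Put
\[
\bar f(y,\lambda)=\E_{o\sim W(y)}f(o,\lambda),\qquad f^*(y)=\max\{\bar f(y,\lambda):\lambda\in\Delta(\Pi),\ \ell(y,\lambda)\le4\eps\}.
\]
Some learner with $m$ contexts satisfies, for all $h\in\cH$ and $P$,
\[
\E\,\bar f(h(\theta),\hat\pi(\theta))\le\E f^*(h(\theta))+\sqrt{\frac{\beta_\eps(m+1)}{2(m+1)}} .
\]
\end{lemma}

\begin{proof}
Write $\beta=\beta_\eps(m+1)$, which we may assume is finite. Fix a cover from Lemma \ref{lem:cover} for each finite set of contexts. For a test context $\theta$, let $\mathcal C$ be the cover of $\{\theta_1,\dots,\theta_m,\theta\}$. Draw $\tau$ uniformly from $\{0,\dots,m\}$. Draw $c\in\mathcal C$ with probability proportional to
\[
\exp\Big(-\eta\sum_{t\le\tau}f(o_t,c(\theta_t))\Big),\qquad \eta=\sqrt{8\beta/(m+1)},
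\]
and draw $\hat\pi(\theta)$ from $c(\theta)$.

Regard the test context, with an observation of its own, as sample $m+1$. Exchanging samples $\tau+1$ and $m+1$ preserves the joint law, the cover and the weights. The left side of the claim is therefore the expected average loss of exponential weights over all $m+1$ samples.

For losses in $[0,1]$, this average exceeds that of any fixed $c\in\mathcal C$ by at most $\sqrt{\beta/(2(m+1))}$ \citep[Theorem 2.2]{cbl}. Compare with the map that Lemma \ref{lem:cover} provides for $h$. It depends only on $h$ and the contexts, so its expected average loss is at most $\E f^*(h(\theta))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
For $\Batch_k$, simulate a policy $\pi$ from an observation as follows. Draw an initial state and read the $k$ transitions in order. If a transition starts at the current state-action pair $(s,a)$ of the simulation, accept it with probability $\mu_{\min}/\mu(s,a)$ and move to its successor. Otherwise skip it. If $L-1$ transitions are accepted, stop and return the normalized total reward. If not, return $0$.

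Each transition read is accepted with probability $\mu_{\min}$, whatever the current pair, and an accepted successor has the correct law. The expected return is therefore $p_kv(T,\pi)$.

Let $f(o,\pi)$ be one minus the return, averaged over the simulation's randomness. Then
\[
\bar f(y,\lambda)=1-p_k\max_\pi v(T,\pi)+p_k\,\ell(y,\lambda).
\]
Lemma \ref{lem:select} at scale $\eps/5$ gives expected error at most
\[
\frac{4\eps}5+\frac1{p_k}\sqrt{\frac{\beta_{\eps/5}(m+1)}{2(m+1)}} .
\]
Since $\beta_\eps(n)=\tilde O(\kappa^3d_\eps/\eps^2)$, the first bound follows.

For $\Expert$, let $f(o,\pi)$ indicate that $\pi$ disagrees with some action in the trajectory $o$. Runs of $\pi$ and of the expert can be coupled until their first disagreement. So $\bar f(y,\pi)$ is also the probability that a run of $\pi$ ever departs from the expert. The coupling gives $\ell\le\bar f$.

The regret of $\pi$ is the expected sum of the optimal $Q$-value gaps of its actions, so $\ell\ge\gamma\bar f$. Lemma \ref{lem:select} at scale $\gamma\eps/8$ now gives expected error at most
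\[
\frac\eps2+\sqrt{\frac{\beta_{\gamma\eps/8}(m+1)}{2(m+1)}},
\]
which proves the second bound.
\end{proof}

\end{document}
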